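\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\mean{\mathrm{mean}}
\begin{document}

\title[Minimax bounds for a hidden transition density]{Minimax bounds for the transition density of a hidden Markov chain of mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Markov chain is observed through an additive noise of known law. Lacour estimated its transition density by the quotient of two deconvolution estimators, one for the joint density $F$ of two successive states and one for the stationary density $f$. We determine how far her rates can be improved on her smoothness classes. Our lower bounds apply to all estimators based on the whole path. They assume that the classes are large enough and that the characteristic function of the noise satisfies a derivative bound.

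We find the minimax rate for $F$ in every regime. In four regimes out of six, no square frequency cut-off reaches it, and these include the regime where the square was thought to be optimal. For the transition density on a compact set, the minimax risk is the sum of this rate and the univariate deconvolution rate for $f$, however smooth $F$ is. This holds up to constants if the exponential order of the noise, or those of both classes, are at most one, and up to an explicit factor $n^{o(1)}$ otherwise. An adaptive estimator attains the upper bounds within a factor $(\ln n)^2$.
\end{abstract}

\maketitle

\section{Introduction}

We observe
\begin{equation}
Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n+1,
\end{equation}
where $(X_i)$ is a real stationary Markov chain and the $\varepsilon_i$ are i.i.d., independent of the chain, with known density $q$. Write $f$ for the density of $X_1$, $F$ for that of $(X_1,X_2)$, and $\Pi=F/f$ for the transition density.

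\citet{Cle} estimates $\Pi$ by wavelet thresholding when the noise is ordinary smooth. \citet{La} also treats supersmooth noise and supersmooth chains. She estimates $F$ by keeping the frequencies in a square, and bounds the risk of a quotient estimator of $\Pi$ by the sum of the risks for $F$ and $f$. In the ordinary smooth case she deduces optimality from a lower bound of Cl\'emen\c{c}on, and she notes that no lower bound is known in the other cases. Later, \citet{Lb} removed the assumption on $f$ when $\Pi$ itself is smooth and the noise is ordinary smooth. \citet{GLL} prove consistency with unknown noise, and \citet{AGN} give minimax bounds for chains with two states. For i.i.d.\ signals, lower bounds are due to \citet{Fan}, \citet{Bu}, \citet{BT} and, in several dimensions, \citet{CL}.

We examine the two ingredients of \citet{La}, the square and the quotient, on the classes of that paper. The lower bounds need a derivative condition on the noise and classes that are large enough (see Section 2).

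The square can be improved. The class used for $F$ is defined by a product of weights, so it is a class of mixed smoothness, smaller than the isotropic classes of Cl\'emen\c{c}on's bound. We find its minimax rate in every regime. With ordinary smoothness $\Delta$ for $F$ and $\gamma$ for the noise, the rate is
\[
\Big(\frac{\ln n}{n}\Big)^{\frac{2\Delta}{2\Delta+2\gamma+1}}
\quad\text{instead of}\quad n^{-\frac{2\Delta}{2\Delta+4\gamma+2}}.
\]
The idea behind this upper bound, the hyperbolic cross, is classical. \citet{BPP} use mixed smoothness in the same way for functional deconvolution.

The quotient essentially cannot be improved. We construct reversible chains for which $F$ is as smooth as we please while $f$ is rough, and show that both terms of the quotient bound are necessary. The result is exact up to constants, except when the noise and one of the classes both have exponential order above one. A factor $n^{o(1)}$ then remains.

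The main difficulty is that an estimator may use more than pairs of observations. Three successive states have density $F(x,y)F(y,z)/f(y)$, which is nonlinear in $(F,f)$. A high-frequency perturbation can therefore create low frequencies, and the noise does not hide these. For $F$ we control this effect by splitting the chain, as in \citet{Nu}. For $f$ we use Blaschke products to perturb $f$ and $1/f$ at high frequencies only.

Section 2 gives the assumptions and Section 3 the estimators. The results are stated in Section 4, applied to two examples in Section 5 and proved in Section 6.

\section{Notations and Assumptions}

We write $t^*(u)=\int e^{-iux}t(x)dx$, with the same convention on $\R^2$, and $(t\otimes t')(x,y)=t(x)t'(y)$. The $L^2$ norm is $\|\cdot\|$. We fix a compact interval $B$ of length $|B|>0$ and denote the norm of $L^2(B^2)$ by $\|\cdot\|_B$. The symbol $\asymp$ means equality up to constant factors. Consider the weights
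\begin{gather*}
\nu(u)=(1+u^2)^{\gamma}e^{2b|u|^s},\qquad w(u)=(1+u^2)^{\delta}e^{2a|u|^r},\\
\bar w(u)=(1+u^2)^{\Delta}e^{2A|u|^R},\qquad N=\nu\otimes\nu,\qquad W=\bar w\otimes\bar w .
\end{gather*}
Here $a,A,b>0$ and the other parameters are nonnegative. When $s$, $r$ or $R$ is zero, we drop the exponential factor and require $\gamma>0$, $\delta>1/2$ or $\Delta>1/2$ respectively. The assumptions on the noise are:
\begin{description}
\item[H1] $k_0\le\nu(u)|q^*(u)|^2\le k_1$ for all $u$, with $k_0>0$.
\item[H2] $q^*$ is $C^1$ on $\R\setminus\{0\}$ and $|(q^*)'(u)|\le k_2\big(|u|^{-1}+|u|^{(s-1)_+}\big)|q^*(u)|$.
\end{description}
H1 corresponds to A1--A2 in \citet{La}. H2 is used for lower bounds only, and conditions of this type go back to \citet{Fan}. It holds for Laplace, Gamma, Cauchy, symmetric stable and Gaussian noise. It fails, by a logarithm, for log-chi-square noise.

Let $\C$ be the set of stationary Markov chains such that
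\begin{gather}
\int |f^*|^2w\le l,\label{classf}\\
\iint|F^*|^2W\le L,\label{classF}\\
f\ge f_0\text{ on }B,\qquad \Pi\le\Pi_0\text{ on }B^2,\qquad \beta_k\le M\varrho^k\quad(k\ge1),\label{classmix}
\end{gather}
where $f_0>0$, $\varrho<1$ and the $\beta_k$ are the $\beta$-mixing coefficients. Conditions \eqref{classf} and \eqref{classF} define Lacour's classes $\mathcal A_{\delta,r,a}(l)$ and $\mathbb A_{\Delta,R,A}(L)$. Condition \eqref{classmix} is her A4--A6 with geometric mixing.

We say that $\C$ is \emph{large enough} if $\varrho\ge3/5$ and $l,L,M,\Pi_0,1/f_0$ exceed a constant that depends only on $B$, $w$ and $\bar w$.

\section{Estimation procedure}

Let $P$ be the density of $(Y_1,Y_2)$ and $Q=q^*\otimes q^*$, so that $P^*=QF^*$. Set
\[
\hat P^*(u,v)=\frac1n\sum_{j=1}^ne^{-i(uY_j+vY_{j+1})},\qquad I(m)=\int_{-m}^m\nu .
\]

\subsection{Estimation of $f$}
Define $m_n$ and $\psi_n$ by
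\[
w(m_n)I(m_n)=n,\qquad \psi_n=1/w(m_n).
\]
The estimator $\hat f$ has Fourier transform $\hat P^*(u,0)/q^*(u)$ on $[-m_n,m_n]$ and $0$ elsewhere. Thus $\psi_n$ is the usual univariate deconvolution rate. For instance, $\psi_n\asymp n^{-2\delta/(2\delta+2\gamma+1)}$ when $r=s=0$.

\subsection{Estimation of $F$}
For a bounded set $D=-D\subset\R^2$, let $\hat F_D$ have Fourier transform $\mathbf 1_D\hat P^*/Q$. The estimators of \citet{La} are the $\hat F_D$ where $D$ is a centred square. We use the level sets of $W$ instead:
\[
D(T)=\{W\le T\},\qquad V(T)=\iint_{D(T)}N .
\]
Define $T_n$, $\Psi_n$ and $\hat F$ by
\[
T_nV(T_n)=n,\qquad \Psi_n=1/T_n,\qquad \hat F=\hat F_{D(T_n)} .
\]
For comparison, balancing bias and variance over squares gives the rate
\[
\Psi_n^\square=1/\bar w(m),\quad\text{where }\ \bar w(m)I(m)^2=n .
\]

\subsection{Estimation of $\Pi$}
We set $\hat\Pi(x,y)=\hat F(x,y)/\max(\hat f(x),f_0)$.

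For an adaptive version we threshold the empirical characteristic function, as \citet{ADD} do for direct observations. Let $\tau_n=\ln n/\sqrt n$, and let $\check F=\hat F_D$ with
\[
D=\{|Q|\ge n^{-1/2},\ |\hat P^*|\ge\tau_n\}.
\]
Define $\check f$ in the same way from $q^*$ and $\hat P^*(\cdot,0)$, and put $\check\Pi=\check F/\max(\check f,f_0)$. These estimators depend only on the data, $q$ and $f_0$.

\section{Results}

All statements hold for $n$ large enough. The positive constants $c,C$ do not depend on $n$, and the infima over $\tilde F$ and $\tilde\Pi$ run over all estimators based on $Y_1,\dots,Y_{n+1}$.

\begin{thm}\label{thF}
Assume H1--H2 and that $\C$ is large enough. Then
\begin{equation}\label{mmF}
c\,\Psi_n\le\inf_{\tilde F}\sup_{\C}\E\|\tilde F-F\|^2\le\sup_\C\E\|\hat F-F\|^2\le C\,\Psi_n ,
\end{equation}
whereas
\begin{equation}\label{square}
\sup_\C\E\inf_{m>0}\|\hat F_{[-m,m]^2}-F\|^2\ge c\,\Psi_n^\square .
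\end{equation}
\end{thm}

By \eqref{square}, no rule for selecting a square can beat $\Psi_n^\square$. The two rates compare as follows.

\begin{cor}\label{rates}
The rates in Theorem \ref{thF} satisfy:
\begin{itemize}
\item If $R=0$ and $s=0$,
\[
\Psi_n\asymp(\ln n/n)^{\frac{2\Delta}{2\Delta+2\gamma+1}},\qquad \Psi_n^\square\asymp n^{-\frac{2\Delta}{2\Delta+4\gamma+2}}.
\]
\item If $R=0$ and $s>0$, then $\Psi_n\asymp\Psi_n^\square\asymp(\ln n)^{-2\Delta/s}$.
\item If $R>0$ and $s=0$, then $\Psi_n\asymp\Psi_n^\square\asymp(\ln n)^{(4\gamma+2)/R}/n$.
\item If $0<R<s$,
\[
\ln\Psi_n\sim-2A\Big(\frac{\ln n}{2b}\Big)^{R/s},\qquad \ln\Psi_n^\square\sim-2A\Big(\frac{\ln n}{4b}\Big)^{R/s}.
\]
\item If $R=s>0$,
\[
\Psi_n=n^{-\frac A{A+b}}(\ln n)^{O(1)},\qquad \Psi_n^\square=n^{-\frac A{A+2b}}(\ln n)^{O(1)}.
\]
\item If $R>s>0$,
\[
\ln(n\Psi_n)\sim2^{2-s/R}\,b\Big(\frac{\ln n}{2A}\Big)^{s/R},\qquad \ln(n\Psi_n^\square)\sim4b\Big(\frac{\ln n}{2A}\Big)^{s/R}.
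\]
\end{itemize}
\end{cor}

So the rates of Corollary 2 in \citet{La} are minimax in the second and third cases, and in no other. We now state the main result.

\begin{thm}\label{thPi}
Assume H1--H2 and that $\C$ is large enough. Then
\[
c\Big(\frac{\Psi_n}{\Lambda_n}+\frac{\psi_n}{\lambda_n}\Big)\le\inf_{\tilde\Pi}\sup_\C\E\|\tilde\Pi-\Pi\|_B^2\le\sup_\C\E\|\hat\Pi-\Pi\|_B^2\le C(\Psi_n+\psi_n),
\]
where
\[
\Lambda_n=\begin{cases}1&\text{if }R\wedge s\le1,\\(\ln n)^C&\text{otherwise,}\end{cases}
\qquad
\lambda_n=\begin{cases}1&\text{if }r\wedge s\le1,\\ \exp\big(C(\ln n)^{\frac{r\wedge s-1}{r\vee s}}\big)&\text{otherwise.}\end{cases}
\]
The lower bound $c\,\psi_n/\lambda_n$ already holds over the reversible chains of $\C$. If \eqref{classf} is removed from the definition of $\C$, the minimax risk stays bounded away from zero.
\end{thm}

In particular, the minimax risk is of exact order $\Psi_n+\psi_n$ whenever $s\le1$ or $r\vee R\le1$. In those cases, blocks of more than two observations cannot improve the worst-case rate. For Gaussian noise and $r=R=2$, the minimax risk is
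\[
n^{-\frac{a\wedge A}{a\wedge A+b}+o(1)}.
\]
If $f$ and $F$ have the same smoothness parameters and $R\le s$, then $\ln\Psi_n\sim\ln\psi_n$. On this scale the transition density is no harder to estimate than the stationary density.

The chains that force the term $\psi_n$ spread part of their mass very widely. The classes allow this because they impose no tail condition. We do not determine the exact order of the risk when $\Lambda_n$ or $\lambda_n$ is unbounded.

\begin{thm}\label{thad}
Under H1, for every class $\C$,
\begin{gather*}
\sup_\C\E\|\check F-F\|^2\le C(\ln n)^2\Psi_n,\\
\sup_\C\E\|\check\Pi-\Pi\|_B^2\le C(\ln n)^2(\Psi_n+\psi_n).
\end{gather*}
\end{thm}

\section{Examples}

We take two geometrically mixing chains, and their characteristic functions, from Section 5 of \citet{La}.

\subsection{Autoregressive process of order 1}
Let the coefficient be $\alpha\in(-1,1)$. Let the innovations and the noise be Gaussian, with variances $\sigma^2$ and $\tau^2$. Then
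\[
|F^*(u,v)|^2=\exp\Big(-\frac{\sigma^2(u^2+v^2+2\alpha uv)}{1-\alpha^2}\Big)\le\exp\Big(-\frac{\sigma^2(u^2+v^2)}{1+|\alpha|}\Big).
\]
We can take $r=R=s=2$, $2b=\tau^2$ and any $2a=2A<\sigma^2/(1+|\alpha|)$. Theorem \ref{thad} gives
\[
\E\|\check\Pi-\Pi\|_B^2\le n^{-\frac{\sigma^2}{\sigma^2+(1+|\alpha|)\tau^2}+o(1)}.
\]
The earlier exponent, $\sigma^2/(\sigma^2+2\tau^2)$, is smaller for every $\alpha$.

\subsection{Cox--Ingersoll--Ross process}
Take the sampled process with integer parameter $\kappa\ge3$, and $B\subset(0,\infty)$. After a change of scale,
\[
F^*(u,v)=(1-puv+i(u+v))^{-\kappa/2}\quad\text{for some }0<p<1 .
\]
Since $|1-puv+i(u+v)|^2\ge p^2(1+u^2)(1+v^2)$, any $\delta=\Delta\in(1/2,(\kappa-1)/2)$ is allowed. For Gamma noise of shape $\gamma$ we obtain
\[
\E\|\check\Pi-\Pi\|_B^2\le n^{-\frac{\kappa-1}{\kappa+2\gamma}+o(1)}.
\]
The earlier exponent was $(\kappa-1)/(\kappa+4\gamma+1)$.

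\section{Proofs}

We often use the following elementary facts, valid for $u,m\ge1$:
\begin{equation}\label{logder}
\begin{gathered}
(\ln\nu)'(u)\asymp u^{s-1},\qquad(\ln w)'(u)\asymp u^{r-1},\qquad(\ln\bar w)'(u)\asymp u^{R-1},\\
I(m)\asymp m^{1-s}\nu(m).
\end{gathered}
\end{equation}
In the lower bounds, $c_1\in(0,1]$ is a small constant chosen last. The constants $C$ do not depend on it. The lemmas are collected in Section \ref{tech}.

\subsection{Proof of the upper bounds and of Theorem \ref{thad}}

By Plancherel's formula, H1 and Lemma \ref{bern},
\[
\E\|\hat F-F\|^2\le L/T_n+CV(T_n)/n\le C\Psi_n .
\]
Likewise $\E\|\hat f-f\|^2\le C\psi_n$. Put $\bar f=\max(\hat f,f_0)$. Then $|\bar f-f|\le|\hat f-f|$ on $B$, and $\hat\Pi-\Pi=[\hat F-F+\Pi(f-\bar f)]/\bar f$. Hence
\begin{equation}\label{quot}
\|\hat\Pi-\Pi\|_B^2\le2f_0^{-2}\big(\|\hat F-F\|^2+\Pi_0^2|B|\,\|\hat f-f\|^2\big).
\end{equation}
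This proves the upper bounds in Theorems \ref{thF} and \ref{thPi}.

For $\check F$, consider the pointwise inequality
\begin{equation}\label{thr}
|\check F^*-F^*|^2\le C\min(|F^*|^2,\tau_n^2N).
\end{equation}
It holds where $|Q|<n^{-1/2}$, because there $\check F^*=0$ and $|F^*|^2\le1\le CN/n$. Elsewhere it holds on the event $|\hat P^*-P^*|\le\tau_n/2$. Indeed, on this event a retained frequency has $|P^*|\ge\tau_n/2$ and a discarded one has $|P^*|\le3\tau_n/2$.

The complementary event has probability at most $Ce^{-c(\ln n)^2}$ by Lemma \ref{bern}, and the squared error on it is at most $4n$. The set $\{|Q|\ge n^{-1/2}\}$ has area at most $n^C$. Therefore
\[
\E\|\check F-F\|^2\le C\iint\min(|F^*|^2,\tau_n^2N)+\frac Cn\le C\Big(\frac1{T_n}+\tau_n^2V(T_n)\Big)\le C(\ln n)^2\Psi_n .
\]
The same argument applies to $\check f$, and \eqref{quot} applies to $\check\Pi$. \qed

\subsection{Proof of Corollary \ref{rates}}

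If $R=0$, put $\mu=T^{1/(2\Delta)}$, so that $D(T)=\{(1+u^2)(1+v^2)\le\mu^2\}$. For $s=0$,
\[
V(T)\asymp\int_1^\mu x^{2\gamma}(\mu/x)^{2\gamma+1}dx=\mu^{2\gamma+1}\ln\mu ,
\]
and the area of $D(T)$ is of order $\mu\ln\mu$. For $s>0$, the inclusions $[0,1]\times[0,\mu/2]\subset D(T)\subset[-\mu,\mu]^2$ give $\ln V(T)\asymp\mu^s$.

If $R>0$, put $\mu=(\ln T/2A)^{1/R}$. Then
\[
\{|u|^R+|v|^R\le\mu^R-C\ln\mu\}\subset D(T)\subset\{|u|^R+|v|^R\le\mu^R\}.
\]
For $s=0$ this gives $V(T)\asymp\mu^{4\gamma+2}$. For $s>0$, the maximum of $|u|^s+|v|^s$ on the larger set is $2^{(1-s/R)_+}\mu^s$. This bounds $V$ from above. Integrating over a box of side $\mu^{-C}$ near a maximizer in the smaller set bounds it from below. We get
\[
\ln V(T)=2b\,2^{(1-s/R)_+}\mu^s+O\big((1+\mu^{s-R})\ln\mu\big).
\]
Solving $TV(T)=n$ gives the stated values of $\Psi_n$. Those of $\Psi_n^\square$ follow from $\bar w(m)m^{2-2s}\nu(m)^2\asymp n$. \qed

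\subsection{Two families of chains}

Let $g$ be the average of the Fej\'er density $2(1-\cos(x/2))/(\pi x^2)$ and its translate by $2\pi$. Then $g(x)\asymp(1+x^2)^{-1}$, and $g^*$ is Lipschitz with support in $[-1/2,1/2]$. Put $\omega_0=2\pi/|B|$ and, for $0<\omega\le\omega_0$, $g_\omega(x)=\omega g(\omega x)$.

Let $\phi=\sum_{k\in\omega\mathbb Z}\phi_ke^{ikx}$ have period $2\pi/\omega$. Since $g^*$ vanishes at the nonzero integers, $\int\phi g_\omega$ equals $\mean(\phi)$, the mean of $\phi$ over a period. We write $|\phi|_2^2=\mean(|\phi|^2)$, also for functions of several variables, and
\[
J_\omega(\phi)=\int\frac{|(\phi g_\omega)*q|^2}{g_\omega*q},\qquad
\kappa_\omega(k)=\frac{(1+\omega|k|^{(s-1)_+})^2}{\nu(|k|-\omega/2)}.
\]
The map $\sqrt{J_\omega}$ is a seminorm, and $J_\omega(\phi)\le|\phi|_2^2$ by the Cauchy--Schwarz inequality.

\medskip
\emph{The first family changes $F$ and keeps $f$ fixed.} Let $\bar g=(g_{\omega_0}+g_\omega)/2$. Let $U_1,U_2$ be finite subsets of $\omega\mathbb N^*$, and let $\Phi(z)$ be a real linear combination of the functions $\cos(k\cdot z)$, $k\in U_1\times U_2$, with $\|\Phi\|_\infty\le\eta\le1/32$. Set
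\[
F_\Phi=\bar g\otimes\bar g+\tfrac14(g_\omega\otimes g_\omega)\Phi .
\]
Both marginals equal $\bar g$, so $F_\Phi$ defines a stationary chain. We write $\Pi_\Phi$ for its transition density and $\PP_\Phi$ for the law of the observations.

We have $\bar g(y)/2\le\Pi_\Phi(x,y)\le2\bar g(y)$, whence $\beta_k\le2^{-k}$ by Doeblin's argument. Also $\bar g\ge g_{\omega_0}/2$, and $\bar g^*$ is supported in $[-\omega_0/2,\omega_0/2]$. So \eqref{classf} and \eqref{classmix} hold when $\C$ is large enough.

The Fourier transform of $(g_\omega\otimes g_\omega)\cos(k\cdot z)$ is supported in $\pm C_k$, where $C_k=k+[-\omega/2,\omega/2]^2$. These functions are therefore orthogonal, with squared norm $\omega^2\|g\|^4/2$. Moreover, $\Phi=\sum t_k\cos(k\cdot z)$ satisfies \eqref{classF} as soon as
\begin{equation}\label{budget}
\omega^2\sum_kt_k^2\sup_{C_k}W\le1 .
\end{equation}
For the transition densities we have
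\begin{equation}\label{sepPi}
\|\Pi_\Phi-\Pi_{\Phi'}\|_B^2\ge c\,\omega^4\|\Phi-\Phi'\|_B^2,
\end{equation}
because $g_\omega\ge c\omega$ on $B$. If $\omega=\omega_0$, then $B^2$ is a period cell and the cosines are orthogonal on it. For any $\omega$, $\|\cos(k\cdot z)\|_B^2\ge c$, since this is a positive continuous function of $k\in\R^2$ with a positive limit at infinity.

\begin{prop}\label{propF}
If $\Phi,\Phi'$ are as above and $\Phi-\Phi'=t\cos(k\cdot z)$, then
\[
\KL(\PP_\Phi,\PP_{\Phi'})\le Cnt^2\Big(\kappa_\omega(k_1)\kappa_\omega(k_2)+\eta^2\max_{U_1}\kappa_\omega\,\max_{U_2}\kappa_\omega\Big),
\]
where $C$ depends only on $B$ and the noise.
\end{prop}

\emph{The second family changes $f$ and keeps $F$ almost fixed.} Here $\omega=\omega_0$, and we write $J,\kappa$ for $J_{\omega_0},\kappa_{\omega_0}$. Call a real $|B|$-periodic function $\phi$ \emph{admissible} if it has mean zero, its Fourier series converges absolutely, $\|\phi\|_\infty\le1/4$, and
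\begin{equation}\label{adm}
\sum_k|\phi_k|^2\,w(|k|+\omega_0/2)\le1 .
\end{equation}
Put $H(t)=1/(2+t)$ and
\[
\mathcal D(\phi,\phi')=J(\phi-\phi')+J\big(H(\phi)-H(\phi')\big)+\big|\mean\big(H(\phi)-H(\phi')\big)\big| .
\]

\begin{prop}\label{propf}
Let $\C$ be large enough. Fix $n$ and a finite family of admissible functions. To each member $\phi$ one can attach a reversible chain of $\C$, with transition density $\Pi_\phi$ and observation law $\PP_\phi$, so that for all members $\phi,\phi'$,
\[
\|\Pi_\phi-\Pi_{\phi'}\|_B^2\ge c\,|\phi-\phi'|_2^2,\qquad \TV(\PP_\phi,\PP_{\phi'})\le C\sqrt{n\mathcal D(\phi,\phi')}+\tfrac16 .
\]
The constants depend neither on $n$ nor on the family. Without \eqref{adm}, the same holds except that \eqref{classf} may fail.
\end{prop}

\subsection{Proof of the lower bounds in Theorem \ref{thF}}\label{secF}

We also obtain here the bound $c\Psi_n/\Lambda_n$ of Theorem \ref{thPi}. Write $D=D(T_n)$ and $V=V(T_n)=n\Psi_n$.

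\medskip
\textbf{Case $R\ge s$.} Define $m$ by $\bar w(m)=T_n$, so that $D\subset[-m,m]^2$, and take $\omega=\omega_0m^{-(s-1)_+}$. By \eqref{logder}, $\nu$ varies by a bounded factor on subintervals of $[0,m]$ of length $2\omega$. In particular $\kappa_\omega\le C/\nu$ on $[\omega,m]$. Let
\[
S_0=\{k\in(\omega\mathbb N^*)^2:\ k+(\omega,\omega)\in D\}.
\]
We claim that
\begin{equation}\label{riemann}
cV\le\omega^2\sum_{k\in S_0}N(k)\le V .
\end{equation}
The squares $k+[0,\omega)^2$, $k\in S_0$, are disjoint subsets of $D$, which gives the second inequality. The squares $k+[\omega,2\omega)^2$ cover $D'=D\cap[2\omega,\infty)^2$, so the middle term is at least $c\iint_{D'}N$.

The rest of $D\cap\R_+^2$ contributes at most $C\omega I(m)$ to $V$. Define $m'$ by $\bar w(m')=T_n/\bar w(3\omega_0)$. Since $R\ge s$, \eqref{logder} gives $(\ln I)'\le C(\ln\bar w)'$ on $[1,\infty)$, and hence $I(m')\ge cI(m)$. The rectangle $[2\omega,3\omega]\times[2\omega,m']$ lies in $D'$ and contributes at least $c\omega I(m)$. Thus $\iint_{D'}N\ge cV$, which proves \eqref{riemann}.

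Put $t_k^2=c_1N(k)/n$ and $\eta=\sum_{S_0}t_k$. By the Cauchy--Schwarz inequality and \eqref{riemann},
\[
\eta^2\le\omega^{-4}\,\mathrm{area}(D)\,\Psi_n\le n^{-2c_0}
\]
for some $c_0>0$. Indeed, if $R>0$, then $m$ and $1/\omega$ are at most powers of $\ln n$, while $\Psi_n\le n^{-c}$. If $R=s=0$, the middle term is of order $m^{1-2\Delta}\ln m$, where $\Delta>1/2$ and $m\ge n^c$.

Since $R\ge s$, we have $0\le\ln\nu\le C\ln n$ on $[0,m]$. Cut this range into a bounded number of intervals of length $c_0\ln n$. Classify each $k\in S_0$ by the two intervals containing $\ln\nu(k_1)$ and $\ln\nu(k_2)$. One class $S$ still satisfies $\omega^2\sum_SN(k)\ge cV$. If $U_1,U_2$ are its projections, then
\[
\eta^2\max_{U_1}\kappa_\omega\,\max_{U_2}\kappa_\omega\le C/N(k)\qquad\text{for all }k\in S.
\]

For $\theta\in\{0,1\}^S$ let $\Phi_\theta=\sum_{k\in S}\theta_kt_k\cos(k\cdot z)$. As $C_k\subset D$, the left side of \eqref{budget} is at most $c_1T_nV/n=c_1$. By Proposition \ref{propF}, changing one coordinate of $\theta$ gives a divergence at most $Cc_1$. Lemma \ref{assouad} then bounds the minimax risk for $F$ from below by
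\[
c\,\omega^2\sum_{k\in S}t_k^2\ge c\,\Psi_n .
\]
If $s\le1$, then $\omega=\omega_0$ and \eqref{sepPi} gives the same bound for $\Pi$. If $s>1$, keep only the frequency with the largest $t_k$. Then \eqref{sepPi} gives $c\,\omega^4t_k^2\ge c\,\omega^4m^{-2}\Psi_n\ge\Psi_n(\ln n)^{-C}$.

\medskip
\textbf{Case $R<s$.} Let $\rho=(|u|^s+|v|^s)^{1/s}$. Then $1+\rho^2\le C(1+u^2)(1+v^2)$, and $\rho^R\le|u|^R+|v|^R$ if $R>0$. So $\bar w(\rho)\le C_0W(u,v)$ for some constant $C_0$. Define $m$ by $\bar w(m)=C_0T_n$. Then $D\subset\{\rho\le m\}$ and $V\le m^C\nu(m)$.

Take $\omega=\omega_0m^{-(R-1)_+}$, and let $v$ be the least multiple of $\omega$ with $v-\omega\ge m+m^{1-R}$. Put $k=(\omega,v)$ and $t^2=c_1\Psi_n/\omega^2$, which tends to zero. We compare $\Phi=0$ with $\Phi=t\cos(k\cdot z)$. By \eqref{logder}, $W\le CT_n$ on $C_k$, so \eqref{budget} holds. By Proposition \ref{propF}, the divergence is at most
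\[
\frac{m^CV}{\nu(m+m^{1-R})}\le m^Ce^{-cm^{s-R}}\longrightarrow0 .
\]
Lemma \ref{assouad} gives the lower bound $c\,\omega^2t^2\asymp\Psi_n$ for $F$, and $c\,\omega^4t^2\asymp\omega^2\Psi_n$ for $\Pi$. Finally, $\omega$ is constant if $R\le1$, and at least $(\ln n)^{-C}$ otherwise.

\medskip
\textbf{Proof of \eqref{square}.} Let $\bar w(m)I(m)^2=n$ and $\omega=\omega_0m^{-(R-1)_+}$. Choose a multiple $v$ of $\omega$ in $(m+\omega,m+2\omega]$. Take the chain with $\Phi(x,y)=t\cos(\omega x+vy)$ and $t^2=c_1\Psi_n^\square/\omega^2$. It satisfies \eqref{budget}.

A square smaller than $[-m,m]^2$ misses the perturbation, so its loss is at least $c\Psi_n^\square$. The loss of any other centred square is at least $Z/(4\pi^2)$, where
\[
Z=\iint_{[-m,m]^2}|\hat P^*-P^*|^2/|Q|^2 .
\]
Given the chain, the summands of $\hat P^*$ have variance $1-|Q|^2$. Neighbouring summands have covariance of modulus at most $2|Q|$, and the others are independent. Hence $n\E|\hat P^*-P^*|^2\ge1-5|Q|$, which exceeds $1/2$ outside a fixed compact set. Thus $\E Z\ge cI(m)^2/n=c\Psi_n^\square$.

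Lemma \ref{bern} and the Cauchy--Schwarz inequality give $\E Z^2\le C(\Psi_n^\square)^2$. By the Paley--Zygmund inequality, $Z\ge c\Psi_n^\square$ with probability at least $c$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thPi}}

By Section \ref{secF}, it remains to prove the bound $c\,\psi_n/\lambda_n$ and the last assertion. We use Proposition \ref{propf} and Lemma \ref{assouad}, so we need $n\mathcal D$ to be small between neighbouring hypotheses.

The key observation is the following. Let $E,E'$ be continuous $|B|$-periodic functions of modulus one, with all their frequencies in $[v,\infty)$ for some $v\in\omega_0\mathbb N^*$. Then, for $0<t\le1/4$,
\begin{equation}\label{key}
\mathcal D(t\operatorname{Re}E,\,t\operatorname{Re}E')\le Ct^2\,|E-E'|_2^2\,\sup_{k\ge v}\kappa(k).
\end{equation}
To see this, expand $H(t\cos\alpha)=\sum_{j\in\mathbb Z}h_je^{ij\alpha}$. The series converges absolutely, and $|E|=1$ gives
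\[
H(t\operatorname{Re}E)=h_0+\sum_{j\ge1}\big(h_jE^j+h_{-j}\overline{E^j}\big).
\]
The frequencies of $E^j$ lie in $[jv,\infty)$. So $H(t\operatorname{Re}E)-H(t\operatorname{Re}E')$ has no frequency in $(-v,v)$, and in particular its mean is zero. Its modulus is at most $t|E-E'|$. Both facts also hold for $t\operatorname{Re}(E-E')$. Lemma \ref{smooth} now yields \eqref{key}.

Write $m=m_n$, so that $n\psi_n=I(m)\asymp m^{1-s}\nu(m)$.

\medskip
\textbf{Case $r=s<1$.} By \eqref{logder}, there is an integer $d\asymp m^{1-s}$ such that $w(m+j\omega_0)\le w(m)e^{j/d}$ for all $j\ge0$. Let $G_\theta$, $\theta\in\{0,1\}^d$, be the Blaschke products of Lemma \ref{blaschke}. Let $v$ be the multiple of $\omega_0$ in $(m-\omega_0,m]$, and set
\[
\phi_\theta(x)=t\operatorname{Re}\big(e^{ivx}G_\theta(e^{i\omega_0x})\big),\qquad t^2=c_1\psi_n .
\]
By part (1) of that lemma, the sum in \eqref{adm} is at most $Ct^2w(m)=Cc_1$. By part (2) and \eqref{key}, neighbours satisfy
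\[
n\mathcal D\le\frac{Cnt^2}{d\,\nu(m)}\le Cc_1 .
\]
By part (3),
\[
|\phi_\theta-\phi_{\theta'}|_2^2=\frac{t^2}2|G_\theta-G_{\theta'}|_2^2\ge\frac{t^2}{18d}\sum_j|\theta_j-\theta_j'| .
\]
The minimax risk is therefore at least $ct^2\asymp\psi_n$.

\medskip
\textbf{Case $r>s$, $s<1$.} Let $U=\omega_0\mathbb N\cap[m-m^{1-s}/2,\ m-\omega_0]$. This set has $d\asymp m^{1-s}$ points, and $\kappa\le C/\nu(m)$ on it. Put
\[
\phi_\theta(x)=t\sum_{k\in U}(2\theta_k-1)\cos kx,\qquad t^2=c_1\psi_n/d .
\]
Here $\psi_n=n^{-1+o(1)}$ and $d\le(\ln n)^C$, so $\|\phi_\theta\|_\infty\le dt=n^{-1/2+o(1)}$. The sum in \eqref{adm} is at most $c_1$.

We have $H(\phi)=\frac12-\frac\phi4+\frac{\phi^2}8+O(|\phi|^3)$, and $\mean(\phi_\theta^2)$ does not depend on $\theta$. So neighbours satisfy
\[
n\mathcal D\le Cn\big(t^2/\nu(m)+(dt)^4+(dt)^3\big)\le Cc_1+o(1).
\]
The minimax risk is at least $c\,dt^2\asymp\psi_n$.

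\medskip
\textbf{Remaining cases.} We use the two functions $\pm t\cos vx$ with $v\in\omega_0\mathbb N^*$. Since $\kappa$ is eventually decreasing, \eqref{key} gives $n\mathcal D\le Cnt^2\kappa(v)$ for large $v$.

If $r<s$, take the least $v$ with $v-\omega_0\ge m+m^{1-r}$, and $t^2=1/w(v+\omega_0)\le\psi_n$. Then \eqref{adm} holds and $n\mathcal D\le m^Ce^{-cm^{s-r}}\to0$.

If $r\ge s\ge1$, take $v\in(m-2\omega_0,m-\omega_0]$ and $t^2=c_1\psi_ne^{-C_1m^{s-1}}$. Then \eqref{adm} holds and, for $C_1$ large,
\[
n\mathcal D\le Cc_1m^{s-1}e^{-C_1m^{s-1}}\frac{\nu(m)}{\nu(m-3\omega_0)}\le Cc_1 .
\]
In both cases $m\asymp(\ln n)^{1/(r\vee s)}$ and, by \eqref{logder},
\[
t^2\ge c\,\psi_n\exp\big(-Cm^{(r\wedge s-1)_+}\big)\ge c\,\psi_n/\lambda_n .
\]
The minimax risk is at least $ct^2$, as required.

Finally, suppose that \eqref{classf} is removed. Take $t=1/4$ and let $v\to\infty$ with $n$ fixed. Then $n\mathcal D\to0$, so the minimax risk is at least a constant independent of $n$. \qed

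\subsection{Proof of Proposition \ref{propF}}

Put $\chi=g_\omega/(2\bar g)\in(0,1)$ and $\Gamma=16(\chi\otimes\chi)\Phi$, so that $|\Gamma|\le1/2$. Then
\[
\Pi_\Phi(x,y)=\tfrac{15}{16}\,\bar g(y)+\tfrac1{16}\,\bar g(y)\big(1+\Gamma(x,y)\big)
\]
is a mixture of two Markov kernels. Reveal which kernel is used at each step. This can only increase the divergence, and the law of these choices does not depend on $\Phi$.

Given the choices, the path splits into independent blocks. Each block starts from $\bar g$ and uses only the second kernel. For $j\ge1$, the expected number of blocks with $j$ transitions is at most $n16^{-j}$.

Let $p=\bar g*q$ and $K\phi=((\phi\bar g)*q)/p$. The operator $K$ is a conditional expectation, so it is positive and is a contraction from $L^2(\bar g)$ to $L^2(p)$. The observations in a block with $j$ transitions have density
\[
\mathcal L_j=K^{\otimes(j+1)}\prod_{i=1}^j\big(1+\Gamma(x_i,x_{i+1})\big)\ge2^{-j}
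\]
with respect to $p^{\otimes(j+1)}$. Below, primes refer to $\Phi'$ and $\|\cdot\|_p$ is the $L^2$ norm for the relevant power of $p$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\KL(\PP_\Phi,\PP_{\Phi'})\le n\sum_{j\ge1}8^{-j}\|\mathcal L_j-\mathcal L_j'\|_p^2 .
\]
Expand the product into $2^j$ terms and group consecutive factors $\Gamma$. Each term becomes a product, in disjoint sets of variables, of at most $j$ functions of the form
\[
\Theta_i=K^{\otimes(i+1)}\big[\Gamma(x_1,x_2)\cdots\Gamma(x_i,x_{i+1})\big],\qquad|\Theta_i|\le1 .
\]
Hence $\|\mathcal L_j-\mathcal L_j'\|_p\le j2^j\sup_i\|\Theta_i-\Theta_i'\|_p$, and
\[
\KL(\PP_\Phi,\PP_{\Phi'})\le Cn\sup_{i\ge1}\|\Theta_i-\Theta_i'\|_p^2 .
\]

Consider the periodic function
\[
G_i=\prod_{j=1}^i16\Phi(x_j,x_{j+1})-\prod_{j=1}^i16\Phi'(x_j,x_{j+1}).
\]
It satisfies $|G_i|_2\le16\,i(16\eta)^{i-1}|t|$, which is at most $C\eta|t|$ for $i\ge2$. We obtain $\Theta_i-\Theta_i'$ from $G_i$ by applying $\phi\mapsto K(\chi\phi)$ in the two end variables and $\phi\mapsto K(\chi^2\phi)$ in the others. These maps satisfy
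\[
\|K(\chi^2\phi)\|_p\le|\phi|_2,\qquad\|K(\chi\phi)\|_p^2\le J_\omega(\phi),
\]
the second because $p\ge(g_\omega*q)/2$.

The frequencies of $G_i$ lie in $\pm U_1$ in the first variable and in $\pm U_2$ in the last. Norms of Hilbert space operators multiply under tensor products. So Lemma \ref{smooth} gives, for $i\ge2$,
\[
\|\Theta_i-\Theta_i'\|_p^2\le C\eta^2t^2\max_{U_1}\kappa_\omega\,\max_{U_2}\kappa_\omega .
\]
For $i=1$ only the frequencies $\pm k$ occur, and the bound is $Ct^2\kappa_\omega(k_1)\kappa_\omega(k_2)$. \qed

\subsection{Proof of Proposition \ref{propf}}

\emph{Step 1: the chains.} Suppose first that each $\phi$ is a trigonometric polynomial. We relax the bound on $\phi$ to $\|\phi\|_\infty\le1/2$. Write $g_0=g_{\omega_0}$ and $h=g_\zeta$, where $\zeta$ will tend to zero with $n$ and the family fixed. Define
\begin{equation}\label{reservoir}
F=\tfrac14\big[g_0\otimes g_0+\big(g_0(1+\phi)\big)\otimes h+h\otimes\big(g_0(1+\phi)\big)+h\otimes h\big].
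\end{equation}
This is a symmetric density with marginal $f=\frac14[g_0(2+\phi)+2h]$, so it defines a reversible chain. Direct comparison gives
\[
f\ge\tfrac38g_0,\qquad\tfrac15(g_0+h)(y)\le\Pi(x,y)\le(g_0+h)(y).
\]
Hence $\beta_k\le(3/5)^k$, and \eqref{classmix} holds. The transform of $g_0\phi$ has modulus at most $|\phi_k|$ on $[k-\omega_0/2,k+\omega_0/2]$, so \eqref{adm} implies \eqref{classf}.

The transform of $g_0(1+\phi)$ has compact support, and $\int|h^*|^2\bar w\le C\zeta$. So, as $\zeta\to0$, the left side of \eqref{classF} tends to $\frac1{16}(\int|g_0^*|^2\bar w)^2$, however rough $\phi$ is. Thus \eqref{classF} holds for small $\zeta$.

Moreover, $\Pi(x,y)\to H(\phi(x))g_0(y)$ uniformly on $B^2$. Since $B$ is a period and $|H'|\ge4/25$ on $[-1/2,1/2]$, the separation bound holds for small $\zeta$.

\medskip
\emph{Step 2: labels.} Give the four terms of \eqref{reservoir} the labels $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$. This defines a symmetric law on $(\R\times\{0,1\})^2$, and hence an auxiliary stationary Markov chain $(X_i,Z_i)$. Under this law, $(X_1,X_2)$ has density $F$. Also $Z_i=\mathbf 1\{|X_i|>\zeta^{-1/2}\}$ with probability tending to one.

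Label the original chain by this same indicator. The laws of a pair of successive states under the two labelled chains are then at distance $e_\zeta\to0$ in total variation. Their kernels are at distance at most $2e_\zeta$ on average under either stationary law. Adding one step at a time, the laws of $n+1$ states are at distance at most $2ne_\zeta\to0$. So it suffices to bound distances between observation laws for the auxiliary chains.

\medskip
\emph{Step 3: the divergence.} Extend the auxiliary chain to times $0,\dots,n+2$ and reveal all labels. After integrating out $x_0$ and $x_{n+2}$, the joint density of the labels and of $X_1,\dots,X_{n+1}$ is $\frac14\prod_{i=1}^{n+1}e_i(x_i)$, where
\[
e_i=\begin{cases}h/2&\text{if }z_i=1,\\ g_0\,H_{z_{i-1}+z_{i+1}}(\phi)&\text{if }z_i=0,\end{cases}
\qquad H_j(t)=\frac{(1+t)^j}{2+t}.
\]
The three functions
\[
H_0=H,\qquad H_1=1-H,\qquad H_2(t)=t+H(t)
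\]
lie between two positive constants on $[-1/2,1/2]$. Put $\xi=|\mean(H(\phi)-H(\phi'))|$. For each $j$, the means of $H_j(\phi)$ and $H_j(\phi')$ differ by $\xi$. So the log-likelihood ratio of the labels is at most $Cn\xi$.

Given the labels, the $Y_i$ are independent. Their densities are either $h*q$ or
\[
\frac{(g_0H_j(\phi))*q}{\mean(H_j(\phi))}\ge c\,g_0*q .
\]
The $\chi^2$ divergence for one observation is therefore at most
\[
C\big[J(\phi-\phi')+J(H(\phi)-H(\phi'))+\xi^2\big].
\]
By the chain rule, the total Kullback--Leibler divergence is at most $Cn\mathcal D(\phi,\phi')$, for every $\zeta$. Pinsker's inequality and Step 2 give the required bound for small $\zeta$, with $1/12$ in place of $1/6$.

\medskip
\emph{Step 4: general $\phi$.} Replace each $\phi$ by a long partial sum of its Fourier series. This preserves \eqref{adm}, and the partial sums converge uniformly. Both $\mathcal D$ and $|\cdot|_2$ are continuous for the uniform norm. Since $n$ is fixed and the family is finite, the result follows. \qed

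\subsection{Technical Lemmas}\label{tech}

\begin{lem}\label{smooth}
Assume H1--H2. If $0<\omega\le\omega_0$ and $\phi$ has period $2\pi/\omega$, mean zero and $|\phi|_2<\infty$, then
\[
J_\omega(\phi)\le C\sum_{k\ne0}|\phi_k|^2\kappa_\omega(k),
\]
where $C$ does not depend on $\omega$ or $\phi$.
\end{lem}

\begin{proof}
We follow the method of \citet{Fan}. The noise puts mass at least $1/2$ on a fixed bounded interval, so $(g_\omega*q)(y)\ge c\,\omega/(1+\omega^2y^2)$. By Plancherel's formula,
\[
J_\omega(\phi)\le\frac C\omega\int\big(|G|^2+\omega^2|G'|^2\big),\qquad G(u)=\sum_{k\ne0}\phi_k\,g^*\Big(\frac{u-k}\omega\Big)q^*(u).
\]
The term of index $k$ is supported in $|u-k|\le\omega/2$, and these intervals do not overlap. On such an interval $\omega/|u|\le2$. So H1 and H2 bound the integrand there by $C|\phi_k|^2\kappa_\omega(k)$.
\end{proof}

The next lemma is an explicit case of classical facts on interpolating Blaschke products \citep{Ga}. Here $|\cdot|_2$ is the quadratic mean on the unit circle.

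\begin{lem}\label{blaschke}
Let $d\ge1$, $\rho=e^{-1/d}$ and $z_j=\rho e^{2\pi ij/d}$. For $\theta\in\{0,1\}^d$ set
\[
\mathsf b_j(z)=\frac{\bar z_j}{\rho}\,\frac{z_j-z}{1-\bar z_jz},\qquad G_\theta(z)=\prod_{j=1}^d\mathsf b_j(z)^{\theta_j}=\sum_{k\ge0}G_{\theta,k}z^k .
\]
Then $|G_\theta|=1$ on the unit circle, and:
\begin{enumerate}
\item $\sum_k|G_{\theta,k}|^2e^{k/d}\le36$;
\item $|G_\theta-G_{\theta'}|_2^2\le2/d$ if $\theta$ and $\theta'$ differ in one coordinate;
\item $|G_\theta-G_{\theta'}|_2^2\ge\frac1{9d}\sum_j|\theta_j-\theta_j'|$ for all $\theta,\theta'$.
\end{enumerate}
\end{lem}

\begin{proof}
Each factor has modulus at most one inside the unit circle, one on it, and at least one outside. The product of all $d$ factors has modulus $|z^d-e^{-1}|/|1-e^{-1}z^d|$. On $|z|=e^{1/(2d)}$ this is at most $6$ and dominates $|G_\theta|$. Parseval's formula on this circle gives (1).

For (2), note that $|1-\mathsf b_j|_2^2=2-2\mathsf b_j(0)=2(1-\rho)\le2/d$.

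For (3), suppose that $\theta_j=1$ and $\theta_j'=0$. Then $G_\theta(z_j)=0$, whereas
\[
|G_{\theta'}(z_j)|\ge\prod_{i\ne j}|\mathsf b_i(z_j)|=\frac{(1-\rho^2)\,d\rho^{d-1}}{1-\rho^{2d}}\ge e^{-1}.
\]
For $G=\sum_{k\ge0}G_kz^k$, the discrete Parseval formula and the Cauchy--Schwarz inequality give
\[
\frac1d\sum_{j=1}^d|G(z_j)|^2=\sum_{k=0}^{d-1}\Big|\sum_{p\ge0}G_{k+pd}\,\rho^{k+pd}\Big|^2\le\frac{|G|_2^2}{1-e^{-2}} .
\]
Apply this to $G=G_\theta-G_{\theta'}$ and use $e^{-2}(1-e^{-2})>1/9$.
\end{proof}

\begin{lem}[Assouad; see \citealp{Ts}, Chapter 2]\label{assouad}
Let $S$ be finite. Let $\PP_\theta$, $\theta\in\{0,1\}^S$, be laws with parameters $G_\theta$ in a normed space, such that
\[
\|G_\theta-G_{\theta'}\|^2\ge\sum_k\alpha_k|\theta_k-\theta_k'|,\qquad\alpha_k\ge0 .
\]
Suppose that $\TV(\PP_\theta,\PP_{\theta'})\le2/3$ whenever $\theta$ and $\theta'$ differ in one coordinate. (A divergence $\KL\le1/2$ is sufficient.) Then every estimator satisfies $\max_\theta\E_\theta\|\tilde G-G_\theta\|^2\ge\frac1{24}\sum_k\alpha_k$.
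\end{lem}

\begin{proof}
Replacing $\tilde G$ by the nearest $G_{\tilde\theta}$ multiplies the loss by at most $4$. For uniform $\theta$, each coordinate of $\tilde\theta$ is wrong with probability at least $1/6$.
\end{proof}

\begin{lem}\label{bern}
Uniformly over $\C$ and over the frequencies, for $n\ge2$ and $x>0$,
\[
\PP\big(n|\hat P^*-P^*|\ge x\big)\le C\exp\Big(-\frac{cx^2}{n+x(\ln n)^2}\Big).
\]
Consequently $\E|\hat P^*-P^*|^2\le C/n$ and $\E|\hat P^*-P^*|^4\le C/n^2$.
\end{lem}

\begin{proof}
Theorem 2 of \citet{MPR} gives this tail bound for a sum of $n$ centred, bounded real variables whose strong mixing coefficients decay geometrically. The constants depend only on the bound and on the decay. The sequence $(Y_j,Y_{j+1})$ has strong mixing coefficient at most $\beta_{k-1}$ at lag $k\ge2$. We apply the theorem to the real and imaginary parts, and integrate the tail to obtain the moments.
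\end{proof}

\end{document}
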